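\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,amsmath,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\sm}{\setminus}
\newcommand{\prob}[1]{\textsf{#1}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}

\title{Limits of Dynamic Programming for\\ Delta-Separated Sparsity Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We prove unconditional lower bounds for projecting an $n$-dimensional vector onto the $k$-sparse $\Delta$-separated vectors by pure dynamic programming, that is, by $(\max,+)$-circuits. Let $\Delta\ge2$ and $2k\Delta\le n=O(k\Delta)$. Then a $(1-\epsilon)$-head approximation needs $\Omega(n\min(k,\epsilon^{-1}))$ gates. In this model and range, the exact $O(kn)$ algorithm is thus optimal, and the $O(\epsilon^{-2}n)$ bound of Bruhn and Schaudt cannot be improved beyond $\epsilon^{-1}n$ when $\epsilon\ge 1/k$. We attain $O(\epsilon^{-1}n)$ for fixed $\Delta$.

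For the exact problem with a fixed number $p\ge2$ of spikes, we show that the optimal size is $\Theta(k\Delta^{p-1}n)$, provided that $n$ is as above, $\Delta\ge3p$, and $k$ is at least a large multiple of $\Delta\log\Delta$.
\end{abstract}

\section{Introduction}

A neuron that has just fired needs a rest before it can fire again. Hegde, Duarte and Cevher~\cite{HDC} turned this observation into a model for compressed sensing: a signal has at most $k$ non-zero entries, and these are at least $\Delta$ apart. Their recovery algorithm repeatedly projects a vector onto this model, and onto a relaxation that allows two spikes at a time.

To state the projection problem, call a set of $\Delta$ consecutive integers a \emph{window}. A set $I\subseteq[n]$ is \emph{feasible} if $|I|\le k$ and no window contains more than $p$ elements of $I$. Given $x\in\mathbb R^n_{\ge0}$, the vector of squared entries of the signal, \prob{$p$-Spikes Separated Sparsity} asks for a feasible set that maximizes $x(I)=\sum_{i\in I}x_i$. We denote the maximum by $\opt(x)$. The case $p=1$ is \prob{Separated Sparsity}.\footnote{The definition in~\cite{BS} has windows of length $\Delta-1$. The arguments there use length $\Delta$, as we do.}

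Bruhn and Schaudt~\cite{BS} solve the problem by dynamic programming, in time $O(kn)$ for one spike and in time $O(k\Delta n)$ for two. Their main result is an approximation scheme for one spike with running time $O(\epsilon^{-2}n)$. They suspect that linear time does not suffice for an exact solution, and they ask for a lower bound. They also remark that dynamic programming appears to become infeasible for large~$p$.

We confirm both suspicions in the standard model of pure dynamic programming. A \emph{circuit} is an acyclic network whose inputs are the variables $x_i$ and real constants, and in which every other gate computes the maximum or the sum of two earlier values. Its \emph{size} is the number of these operations. The circuit may depend arbitrarily on $n,k,\Delta,p$. It is a \emph{$(1-\epsilon)$-head approximation} if its output $f$ satisfies
\[
(1-\epsilon)\opt(x)\le f(x)\le\opt(x)\quad\text{for all }x\in\mathbb R^n_{\ge0},
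\]
and it is \emph{exact} if this holds with $\epsilon=0$. Both dynamic programs of~\cite{BS} are exact circuits.

\begin{theorem}\label{thm:one}
There is a constant $c>0$ with the following property. If $\Delta\ge2$, $n\ge2k\Delta$ and $0\le\epsilon<1$, then every circuit that is a $(1-\epsilon)$-head approximation for \prob{Separated Sparsity} has size at least
\[
c\,k\Delta\min(k,\epsilon^{-1}).
\]
\end{theorem}

Here $0^{-1}=\infty$. For any $n$ and $k\le n/4$ we may take $\Delta=\lfloor n/2k\rfloor$, and then exact circuits have size $\Omega(kn)$. So the first dynamic program is optimal as a function of $n$ and $k$.

The approximation scheme of~\cite{BS} is not itself a circuit. In Section~\ref{sec:dp}, however, we construct head approximations of size $O(\epsilon^{-2}n)$ and of size $O(\epsilon^{-1}\Delta^2n)$. For fixed $\Delta\ge2$, $2k\Delta\le n=O(k)$ and $\epsilon\ge1/k$, the optimal size is therefore $\Theta(\epsilon^{-1}n)$.

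Our second result says that each further spike costs a factor of order $\Delta$.

\begin{theorem}\label{thm:many}
There are constants $c,C>0$ with the following property. If $2\le p\le\Delta/3$, $k\ge Cp^2\Delta\log\Delta$ and $n\ge2k\Delta/p$, then every exact circuit for \prob{$p$-Spikes Separated Sparsity} has size at least
\[
k^2\left(\frac{c\Delta}{p}\right)^p.
\]
\end{theorem}

If also $n=O(k\Delta/p)$, Proposition~\ref{prop:exact} gives circuits of size $O(k^2(e\Delta/p)^p)$, and the theorem is tight up to a factor $2^{O(p)}$. For fixed $p$ the optimal size in this range is $\Theta(k\Delta^{p-1}n)$, so the $2$-spike algorithm of~\cite{BS} is optimal there as well. Taking $\Delta$ to be a large constant times $p$, and $k,n$ as small as allowed, we obtain instances that need $2^{\Omega((n/\log n)^{1/3})}$ gates. Linear programming solves the same instances in polynomial time~\cite{HDC}.

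\medskip
The theorems concern circuits only, and some such restriction is necessary. M\k{a}dry, Mitrovi\'c and Schmidt~\cite{MMS} solve the $1$-spike problem for $\gamma$-bit weights in time $O(n(\gamma+\log n))$ with high probability, by an adaptive search for a Lagrange multiplier. Theorem~\ref{thm:one} shows that no $(\max,+)$ recurrence achieves such a speed-up. An earlier dynamic program for one spike is due to Foucart, Minner and Needham~\cite{FMN}.

Lower bounds for our circuits, which are also called \emph{tropical}, go back to Jerrum and Snir~\cite{JS82}, from whom we take the use of parse trees; see also Jukna~\cite{Juk}. Approximating circuits were studied by Jukna and Seiwert~\cite{JS20}, and graphs of bounded pathwidth by Kluk and Nederlof~\cite{KN}. Closest to our work is that of Korhonen~\cite{Kor}, who shows that maximum weight independent set needs $2^{\Omega(w/d)}$ gates on every graph of treewidth $w$ and maximum degree $d$. We borrow his idea that a gate defines a separator, which a random independent set is likely to hit. His bound is only a constant for the conflict graph of \prob{Separated Sparsity}, where $O(n)$ gates suffice if there is no cardinality constraint. Our bounds come from the interplay of that constraint with the separation. We are not aware of an earlier superlinear lower bound for head approximation in this problem, or of one that captures the factors $\Delta$ and $\Delta^p$ above.

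\section{Preliminaries}

Logarithms are to base $2$. Consider a circuit that is a $(1-\epsilon)$-head approximation with output $f$. Setting all its constants to $0$ yields a circuit for $\lim_{t\to\infty}f(tx)/t$, which has the same guarantee. As in~\cite{JS20}, we therefore assume that all constants are $0$.

Every gate $w$ \emph{produces} a family $\A_w$ of multisets. The input $x_i$ produces $\{i\}$, and a constant produces the empty set. A maximum produces everything that one of its two inputs produces. An addition produces all multiset unions of a member of one input family with a member of the other. The value of $w$ is then $\max_{S\in\A_w}x(S)$. Let $U_w$ be the set of indices that occur in $\A_w$, and let $a_w$ be the largest size of a member of $\A_w$.

Evaluating the circuit on unit vectors, on indicator vectors of windows and on the all-ones vector shows that everything produced at the output is a feasible set, without repeated elements. Evaluating it on the indicator vector of a feasible set $I$ of size $k$ shows that
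\begin{equation}\label{eq:cover}
\text{the output produces a set $S$ with }|S\sm I|\le|I\sm S|\le\epsilon k.
\end{equation}

Let $S$ be produced at the output. Trace how it arises, following one input at each maximum and both inputs at each addition. Then delete all branches without a variable and suppress nodes with only one child. The result is a \emph{parse tree} of $S$: a rooted binary tree with leaf set $S$ whose inner nodes are labelled by additions.

Each non-root node $y$ corresponds to an input $w$ of the label of its parent. We write $\A_y,U_y,a_y$ for $\A_w,U_w,a_w$. The set $S_y$ of leaves below $y$ lies in $\A_y$. Parse trees have an \emph{exchange property}: if, for some pairwise incomparable nodes $y$, we replace $S_y$ by any member of $\A_y$, then $S$ turns into a set that is again produced at the output. Likewise, $S_{y'}$ turns into a member of $\A_{y'}$ for every non-root ancestor $y'$ of these nodes.

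\begin{lemma}\label{lem:tree}
Let $y,y'$ be non-root nodes of a parse tree of $S$.
\begin{enumerate}[\rm(i)]
\item $S\cap U_y=S_y$. If $p=1$, every element of $S\sm U_y$ has distance at least $\Delta$ from $U_y$.
\item If $y'$ is a proper descendant of $y$ then $U_{y'}\subsetneq U_y$. If $y,y'$ are incomparable then $U_y\cap U_{y'}=\emptyset$.
\item Distinct inner nodes have distinct labels.
\end{enumerate}
\end{lemma}
\begin{proof}
If (i) or the second part of (ii) failed, an exchange would create a repeated element or an infeasible set. As $U_w$ consists of the variables with a path to $w$, the sets $U_y$ grow towards the root, and by (i) they grow strictly. In particular they are pairwise distinct, which implies (iii).
\end{proof}

\section{Dynamic programming}\label{sec:dp}

We begin with the upper bounds. The first extends the recurrences of~\cite{BS}.

\begin{proposition}\label{prop:exact}
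For $p\le\Delta$, \prob{$p$-Spikes Separated Sparsity} has an exact circuit of size at most $2kn\binom{\Delta-1}{p-1}$.
\end{proposition}
\begin{proof}
Let $u=(u_1,\ldots,u_p)$ be an increasing sequence of integers with $u_p-u_1<\Delta$ and $u_p\le n$. Let $g(u,\ell)$ be the largest weight of a feasible set of size at most $\ell$ whose $t$-th largest element, if it exists, is at most $u_{p+1-t}$ for each $t\in[p]$. This is $0$ if $\ell=0$ or $u_p\le0$. Otherwise, according to whether $u_p$ is used,
\[
g(u,\ell)=\max\bigl(x_{u_p}+g((u_p-\Delta,u_1,\ldots,u_{p-1}),\ell-1),\ g(u',\ell)\bigr),
\]
where $u'_t=\min(u_t,u_p-1-p+t)$. There are $kn\binom{\Delta-1}{p-1}$ such pairs $(u,\ell)$, and the optimum is $g((n-p+1,\ldots,n),k)$.
\end{proof}

For head approximation we replace the selection step of~\cite{BS} by rounding the cardinalities along a binary tree. This is a standard device; compare~\cite{BIS}.

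\begin{proposition}\label{prop:apx}
For $0<\epsilon<1$, \prob{Separated Sparsity} has $(1-\epsilon)$-head approximation circuits of size $O(\epsilon^{-2}n)$ and of size $O(\epsilon^{-1}\Delta^2n)$.
\end{proposition}
\begin{proof}
Put $\lambda=\lceil2/\epsilon\rceil$. If $n\le\lambda\Delta$, we may assume $k\le\lambda$ and use Proposition~\ref{prop:exact}. So let $n>\lambda\Delta$, and write $\opt(J,\ell)$ for the optimum with at most $\ell$ elements from $J$.

First suppose that the ground set consists of $O(n/\lambda\Delta)$ intervals of length at most $\lambda\Delta$ that are at least $\Delta$ apart. Make them the leaves of a complete binary tree, adding dummy leaves if necessary. A node $J$ of height $h$ has room for at most $2^h\lambda$ elements. Put $\delta_h=\epsilon/(4(h+1)^2)$. Choose a set $G_h$ of $O((h+1)^3/\epsilon)$ integers such that for each integer $0\le\ell\le2^h\lambda$ some $g\in G_h$ satisfies $(1-\delta_h)\ell\le g\le\ell$. Discarding the lightest elements of a solution shows that then $\opt(J,g)\ge(1-\delta_h)\opt(J,\ell)$.

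For $g\in G_h$ we compute $T_J(g)=\opt(J,g)$ if $J$ is a leaf, and
\[
T_J(g)=\max\{T_{J_1}(g_1)+T_{J_2}(g_2):g_1,g_2\in G_{h-1},\ g_1+g_2\le g\}
\]
if $J$ has children $J_1,J_2$. By induction, $\max_{g\le\ell}T_J(g)$ lies between $\opt(J,\ell)$ and $(1-\delta_0-\cdots-\delta_h)\opt(J,\ell)$, and $\sum_h\delta_h\le\epsilon/2$. The leaves need $O(n/\epsilon)$ gates in total. Using prefix maxima, a node of height $h\ge1$ needs $O((h+1)^6/\epsilon^2)$ gates, so all inner nodes together need $O(n/\epsilon\Delta)$.

As in~\cite{BS}, we reach this situation by periodically deleting $\Delta$ consecutive indices out of every $(\lambda+1)\Delta$. There are $\lambda+1$ disjoint ways to do so, and one of them loses at most a fraction $\epsilon/2$ of the optimum. Taking the maximum over all of them gives the first bound.

For the second bound, partition $[n]$, padded with zeros, into intervals of length $\lambda\Delta$. Keep $\Delta^2$ tables at each node: for $0\le u,v<\Delta$, one in which the first $u$ and the last $v$ indices are forbidden. When combining two children, maximize over the $\Delta$ ways to forbid $\Delta-1$ indices in total at their common boundary. This multiplies the cost of the leaves by $\Delta^2$ and that of the inner nodes by~$O(\Delta^3)$.
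\end{proof}

\section{Head approximation}

In this section $p=1$ and $\Delta\ge2$. We test the circuit on a union of random \emph{rods}, that is, sequences whose gaps are all $\Delta$ or $\Delta+1$. A circuit has to take rods apart. It can do so only where it has guessed the position of a rod almost exactly, which costs a factor $\Delta$. At the same time it has to keep track of two cardinalities.

The first lemma makes the cost of cutting a rod precise. A \emph{spaced colouring} declares each integer \emph{dead} or \emph{alive}, and colours the alive ones so that points of different colours are at least $\Delta$ apart. Let $z_0$ be uniform in a fixed window, and let the gaps $z_{j+1}-z_j$, $j\in\mathbb Z$, be independent and uniform in $\{\Delta,\Delta+1\}$. Cut off each of the two sequences $z_0,z_1,\ldots$ and $z_0,z_{-1},\ldots$ before its first dead point, and divide what remains into maximal monochromatic \emph{runs}. A \emph{run pair} consists of one run from each sequence.

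\begin{lemma}\label{lem:runs}
For every spaced colouring, the expected number of run pairs is at most $100$. The expected number of run pairs with two different colours is at most $440/\Delta$.
\end{lemma}
\begin{proof}
Let $X^+$ and $X^-$ be the numbers of colour changes in the two truncated sequences. We first show that
\begin{equation}\label{eq:nine}
\E[X^+\mid z_0]\le9\quad\text{for every integer }z_0.
\end{equation}
Let $\tau$ be the first $j\ge0$ with $z_j$ dead. Call $j$ \emph{risky} if one of the five points in $z_j+\Delta+\{0,1\}$ and $z_j+2\Delta+\{0,1,2\}$ is dead. If $j$ is not risky, these points all have the same colour, since consecutive ones are less than $\Delta$ apart. So a colour change between $z_{j+1}$ and $z_{j+2}$ requires $j$ to be risky. If $j<\tau$ is risky then, given $z_0,\ldots,z_j$, we have $\tau\in\{j+1,j+2\}$ with probability at least $1/4$. Summing over $j$, the expected number of risky $j<\tau$ is at most $8$. This proves~\eqref{eq:nine}.

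Call an alive point $i$ a \emph{switch} if the next alive point has another colour. Then $i+1,\ldots,i+\Delta-1$ are dead. In particular a window contains at most one switch, and so there are only two candidates for the first switch $i\ge z_0$. If $X^+\ge1$, the sequence jumps over $i+1,\ldots,i+\Delta-1$, and hence visits $i-1$ or $i$. A fixed point is visited with probability at most $1/\Delta$, because, given the gaps, at most one value of $z_0$ leads to it. Thus $\Pr[X^+\ge1]\le4/\Delta$. Applying~\eqref{eq:nine} after the first colour change, we get $\E X^+\le40/\Delta$.

The same bounds hold for $X^-$, and $X^+,X^-$ are independent given $z_0$. There are at most $(X^++1)(X^-+1)$ run pairs, and at most $X^++X^-+X^+X^-$ of them have two colours. The lemma follows.
\end{proof}

An approximating circuit may ignore some rods and miscount others. For this reason we do not look at one gate at a time, but take a union bound over sets of gates.

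\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $s$ be the size of the circuit, and put $\mu=\min(k,\epsilon^{-1})$. As the output depends on all variables, $s\ge n-1\ge k\Delta$. We may thus assume that $\mu\ge100$. Set
\[
L=\lfloor\mu/100\rfloor,\qquad N=\lfloor k/(20L)\rfloor,\qquad M=\lfloor N/2\rfloor.
\]
Then $N\ge4k/\mu$, so $N\ge4$ and $\epsilon k\le N/4$. As $ML^2=\Omega(k\mu)$, it suffices to prove that $s=\Omega(M\Delta L^2)$.

\medskip\noindent\emph{The random set.}
For $b\in[N]$ take independent sequences $z^b$ as above, with $z^b_0$ uniform in $(5b-3)L\Delta+[\Delta]$. Choose an integer $R$ so that the set $\mathcal R$ of vectors in $[L]^{2N}$ with sum $R$ has size at least $L^{2N-1}/(2N)$. Independently of the sequences, pick $r=(r_b^-,r_b^+)_{b\in[N]}$ uniformly from $\mathcal R$. The $b$-th rod is $\{z_j^b:-r_b^-\le j\le r_b^+\}$.

Since $L(\Delta+1)\le\frac32L\Delta$, the rods are at least $\Delta$ apart and lie in $[1,k\Delta/4]$. Together they have $N+R\le k$ elements. Adding a fixed set of $k-N-R$ multiples of $\Delta$ from $(k\Delta,2k\Delta]$, we obtain a feasible set $I$ of size $k$.

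\medskip\noindent\emph{Selecting gates.}
For each outcome, fix a set $S$ as in~\eqref{eq:cover} and a parse tree of $S$. At least $3N/4\ge M+1$ rods are contained in $S$. Let $G\subseteq[N]$ index $M+1$ of them, and call their $2M+2$ endpoints \emph{terminals}. An inner node is \emph{special} if each of its two children has an odd number of terminals below it. By induction, a subtree with $t$ terminals has $\lfloor t/2\rfloor$ special nodes.

Of the $M+1$ special nodes, discard one that has no special proper ancestor. Let $V$ be the set of labels of the other $M$, and let $W$ be the set of their $2M$ children. By Lemma~\ref{lem:tree}, $|V|=M$, and the sets $U_y$, $y\in W$, are distinct and form a laminar family. Write $y'\prec y$ if $U_{y'}$ is a maximal proper subset of $U_y$ in this family, and put
\[
P_y=U_y\sm\bigcup_{y'\prec y}U_{y'},\qquad q_y=a_y-\sum_{y'\prec y}a_{y'},\qquad P_0=[n]\sm\bigcup_{y\in W}U_y.
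\]
We use the classes $P_y$ and $P_0$ as colours. Declare $i$ dead if $i\notin[n]$, or if for some $y\in W$ it lies outside $U_y$ but at distance less than $\Delta$ from $U_y$. This is a spaced colouring, and all points of $S$ are alive by Lemma~\ref{lem:tree}. Note that the colouring and the numbers $q_y$ depend only on $V$.

We need two more facts. The first is that
\begin{equation}\label{eq:term}
\text{each $P_y$, $y\in W$, contains exactly one terminal, and $P_0$ contains two.}
\end{equation}
Indeed, the number $t$ of terminals below $y$ is odd. None of the $(t-1)/2$ special nodes in the subtree of $y$ was discarded, so $y$ has $t-1$ proper descendants in $W$. By induction their classes contain one terminal each, which leaves one for $P_y$. Two terminals remain for $P_0$. In particular, at least $M$ of the rods in $G$ have endpoints of different colours.

The second fact is that
\begin{equation}\label{eq:count}
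\sum_{y\in W}\bigl|\,|I\cap P_y|-q_y\bigr|\le N.
\end{equation}
To see this, put $d_y=a_y-|S_y|$. By the exchange property,
\[
q_y-|S\cap P_y|=d_y-\sum_{y'\prec y}d_{y'}\ge0.
\]
The sum of these terms over $y\in W$ equals the sum of $d_y$ over the topmost nodes of $W$. Again by exchange, this is at most $k-|S|\le\epsilon k$. As $I$ and $S$ differ in at most $2\epsilon k$ elements and $3\epsilon k\le N$, we obtain~\eqref{eq:count}.

\medskip\noindent\emph{Counting.}
Fix a pair $(V,G)$ that is selected for some outcome, and fix the sequences $z^b$. We claim that a vector $r\in\mathcal R$ for which $(V,G)$ is selected is determined by the following data:
\begin{enumerate}[(a)]
\item the entries of $r$ for the rods outside $G$;
\item the numbers $|I\cap P_y|$ for $y\in W$;
\item for each rod in $G$, the run pair that contains its endpoints;
\item the entry of $r$ that belongs to the leftmost terminal in $P_0$.
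\end{enumerate}
Indeed, (c) tells us the colour of each terminal, and moving a terminal within its run changes only the number of points of its own colour. By~\eqref{eq:term}, $|I\cap P_y|$ is thus a known number plus the entry of $r$ for the terminal in $P_y$. This determines all entries but one, and the last one follows from the sum $R$.

There are at most $L^{2N-2M-1}$ possibilities for (a) and (d) together. By~\eqref{eq:count} there are at most $2^{2M}\binom{N+2M}{2M}\le8^N$ for (b). By Lemma~\ref{lem:runs} and independence, the expected number of possibilities for (c) is at most $100(M+1)(440/\Delta)^M$. Dividing by $|\mathcal R|$ and summing over all $(V,G)$ gives
\[
1\le\binom sM\,2^N\cdot8^N\cdot200N(M+1)\left(\frac{440}{\Delta L^2}\right)^M.
\]
Since $\binom sM\le(es/M)^M$ and $N\le3M$, taking $M$-th roots yields $s=\Omega(M\Delta L^2)$.
\end{proof}

\section{Several spikes}

We turn to Theorem~\ref{thm:many}. The rod is now replaced by $p$ parallel strands, and we look for an addition that cuts all of them while keeping track of two cardinalities. A circuit could try to avoid this by treating the strands separately. We prevent that by letting the strands drift.

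Fix an exact circuit with $s$ additions, and assume, as we may, that $s\le k^2\Delta^p$. Put
\[
D=\lfloor\Delta/3\rfloor,\qquad\Psi=\{0,3,\ldots,3D-3\},\qquad B=24\Delta,
\]
and let $m$ be the largest multiple of $B$ that is at most $k/(25p)$. Write $\xi=k/(p\Delta)$, so that $\xi\ge Cp\log\Delta$. If $C$ is large enough then $m\ge k/(50p)$ and
\begin{equation}\label{eq:large}
2k^2\Delta^p\le\xi^2\Delta^{3p}\le\xi^22^{3\xi/C}<4^{\xi/1200}\le4^{m/B}.
\end{equation}

Consider an addition $v$ that labels a node of some parse tree. Every node labelled $v$ divides the leaves of its tree into the sets $S_1,S_2$ below its children and the rest $S_3$. Let $\A_1,\A_2$ be the families produced by the inputs $v_1,v_2$ of $v$, and let $\A_3$ be the family of all sets $S_3$ that occur in this way. By the exchange property, any three sets, one from each family, are disjoint and have a feasible union. Hence the numbers
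\[
a_i=\max_{S\in\A_i}|S|,\qquad\alpha_i(t)=\max_{S\in\A_i}|S\cap[t,t+\Delta-1]|\qquad(i=1,2,3)
\]
satisfy $\sum_ia_i\le k$ and $\sum_i\alpha_i(t)\le p$.

Give colour $1$ to $U_{v_1}$, colour $2$ to $U_{v_2}$, and colour $3$ to all other integers. The \emph{colour vector} of a set lists how many points of each colour it has. A feasible set $I$ \emph{fits} $v$ if its colour vector is $a=(a_1,a_2,a_3)$, and if $I\cap[t,t+\Delta-1]$ has colour vector $\alpha(t)$ whenever it has $p$ elements. By the two inequalities above, $I$ fits $v$ if $|I|=k$ and $v$ is a label in a parse tree of $I$. Finally, put
\[
K=\{t\in\mathbb Z:\alpha(t)\ne\alpha(t+1)\}.
\]

Let $z_0<z_1<\cdots$ be a sequence with gaps in $\{\Delta,\Delta+1\}$, and let $\Phi$ be a $p$-subset of $\Psi$. We call $z_j+\Phi$ the $j$-th \emph{row}. For $\varphi\in\Phi$, the points $z_j+\varphi$ form a \emph{strand}. The $j$-th \emph{step} is the interval $[z_j,z_{j+1})$, and a point $t$ in it has \emph{offset} $t-z_j$. A step is \emph{marked} if it meets $K$. The next lemma says that $v$ prescribes where the strands change colour.

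\begin{lemma}\label{lem:rigid}
Suppose that $I$ fits $v$ and contains the rows $0,\ldots,r$.
\begin{enumerate}[\rm(i)]
\item Every $t\in K\cap[z_0,z_r)$ has its offset in $\Phi\cup(\Phi+1)$.
\item If $j<r$, $\varphi\in\Phi$, and $z_j+\varphi$ and $z_{j+1}+\varphi$ have different colours, then step $j$ contains a point of $K$ with offset $\varphi$ or $\varphi+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Q$ be the union of these rows; its points are at least $3$ apart. For $z_0\le t\le z_r$, let $Q_t$ consist of the first point $\ge t$ of each strand. If $t-1\notin Q$, then $Q_t\subseteq[t,t+\Delta-1]$, and so $Q_t$ has colour vector $\alpha(t)$.

If $t\in[z_0,z_r)$ and $t-1,t\notin Q$, then $Q_t=Q_{t+1}$ and therefore $t\notin K$. This gives (i). For (ii) put $i=z_j+\varphi$, and note that $i+2<z_{j+1}$. The set $Q_{i+2}$ arises from $Q_i$ by replacing $i$ with $z_{j+1}+\varphi$. As $i-1,i+1\notin Q$, we get $\alpha(i)\ne\alpha(i+2)$, so $K$ contains $i$ or $i+1$.
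\end{proof}

We now make the sequence random. A \emph{walk} has a fixed start $z_0$, and its steps are grouped into consecutive \emph{blocks} of $B$ steps. Independently for each block, choose $\theta$ uniformly from $[\frac14,\frac34]$. Then let each step of the block independently have length $\Delta+1$ with probability $\theta$, and length $\Delta$ otherwise. Given $z_0,\ldots,z_j$, step $j$ has either length with probability at least $1/4$. The total length of a block takes any given value with probability at most
\begin{equation}\label{eq:beta}
\max_u\ 2\int_0^1\binom Bu\theta^u(1-\theta)^{B-u}\,d\theta=\frac2{B+1}.
\end{equation}

Given any colouring of the integers, call a block \emph{split} if there are $\varphi,\varphi'\in\Psi$ such that the sets $\{z_j+\varphi\}$ and $\{z_j+\varphi'\}$, taken over the $B+1$ rows of the block, are monochromatic in different colours.

\begin{lemma}\label{lem:split}
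Given the earlier blocks, a block is split with probability at most $1/4$.
\end{lemma}
\begin{proof}
Let $z_0,\ldots,z_B$ and $z'_0,\ldots,z'_B$ be two outcomes of the block with $z_0=z'_0$ and $z'_B\ge z_B+3\Delta$. As $j$ goes from $0$ to $B-1$, the difference $z'_j-z_{j+1}$ moves from at most $-\Delta$ to at least $\Delta$, changing by at most $1$ at a time. Hence $\{z_j+\varphi\}$ meets $\{z'_j+\varphi'\}$ for all $\varphi,\varphi'\in\Psi$, and the two outcomes cannot both be split. So the split outcomes have at most $3\Delta$ different lengths, and~\eqref{eq:beta} finishes the proof.
\end{proof}

We return to the colouring and the set $K$ of a fixed addition $v$. A step is \emph{fatal} if it contains a point of $K$ whose offset is not in $\Psi\cup(\Psi+1)$. Let $\tau\le\infty$ be the index of the first fatal step.

\begin{lemma}\label{lem:marks}
Let $\sigma$ be a finite stopping time of the walk. Given $z_0,\ldots,z_\sigma$, the expected number of marked steps $j$ with $\sigma\le j<\tau$ is at most $98$.
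\end{lemma}
\begin{proof}
Call $j$ \emph{exposed} if there is a $t\in K$ with $0\le t-z_j-2\Delta\le\Delta$. The set $F=\{-1,\ldots,\Delta-1\}\sm(\Psi\cup(\Psi+1))$ contains $-1$ and $\Delta-1$, and its consecutive elements differ by at most $3$. So for one of the three possible values of $z_{j+2}$ we have $t-z_{j+2}\in F$. If this difference is $-1$, then step $j+1$ is fatal; otherwise step $j+2$ is.

Whether $j$ is exposed and $\sigma\le j\le\tau$ depends only on $z_0,\ldots,z_j$. If so, then $\tau\in\{j,j+1,j+2\}$ with conditional probability at least $1/16$. The expected number of such $j$ is therefore at most $48$.

Now let $t\in K$ lie in a step $j\ge\sigma+2$. Then $t-z_{j-2}\ge2\Delta$, and if $t-z_{j-2}>3\Delta$ then $2\Delta\le t-z_{j-1}\le2\Delta+1$. So $j-2$ or $j-1$ is exposed, and the bound $2+2\cdot48$ follows.
\end{proof}

Call $r$ \emph{admissible} for $\Phi$ if the conclusions (i) and (ii) of Lemma~\ref{lem:rigid} hold; this implies $r\le\tau$. A row is \emph{mixed} if it has more than one colour. Let $Y_\Phi$ be the number of admissible $r\in[m,3m]$ for which row $r$ is mixed.

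\begin{lemma}\label{lem:mixed}
For every fixed $\Phi$ we have $\E Y_\Phi=O(p)$.
\end{lemma}
\begin{proof}
Let $r$ be counted by $Y_\Phi$. If no step $j$ with $2B\le j<r$ is marked, then the strands keep their colours from row $2B$ to row $r$, and so all blocks between rows $2B$ and $m$ are split. By Lemma~\ref{lem:split} and~\eqref{eq:large}, such $r$ contribute at most $3m\cdot4^{2-m/B}\le48$ to the expectation.

For the other $r$, the point $t^*=\min\{t\in K:t\ge z_0+2B\Delta\}$ exists and is smaller than $z_r$. Hence the event $E$ that $t^*$ has its offset in $\Phi\cup(\Phi+1)$ occurs. This event requires some $z_j$ with $j\ge B$ to be one of $2p$ fixed points. Given the lengths of all steps after the first block, the values of $z_B$ that lead to one fixed point are at least $\Delta$ apart, so at most $25$ of them are possible. By~\eqref{eq:beta}, $\Pr[E]\le6p/\Delta$.

Let $\sigma$ be the first index with $z_\sigma>t^*$. Call a marked step $j$ \emph{late} if $E$ occurs and $\sigma-1\le j<\tau$. By Lemma~\ref{lem:marks} the expected number of late steps is at most $99\cdot6p/\Delta$. Charge $r$ to the last marked step $j<r$. This step is late, and all blocks between rows $j+1$ and $r$ are split. Whether $j$ is late depends only on $z_0,\ldots,z_{j+1}$. Given these, the expected number of $r$ charged to $j$ is at most $(2+\sum_{i\ge1}4^{-i})B\le3B$, by Lemma~\ref{lem:split}. As $B=24\Delta$, the total is $O(p)$.
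\end{proof}

The lemmas apply equally to walks that run to the left, with $K$ and the offsets defined in the mirror image. Indeed, the reflection $t\mapsto3D-3-t$ maps windows to windows and $\Psi$ to itself.

\medskip
We can now define the hard distribution. Each of the at most $2s$ inputs $w$ of additions defines a $2$-colouring, namely $U_w$ against its complement. By Lemma~\ref{lem:split} and~\eqref{eq:large}, some outcome of a walk with $m$ steps has, for each of these colourings, a block that is not split. Fix such an outcome and call it the \emph{middle}.

Take three independent walks, the \emph{arms}. Arm $1$ continues the middle to the left, arm $2$ continues it to the right, and arm $3$ runs in a separate part of $[n]$. Independently, choose a uniform $p$-subset $\Phi$ of $\Psi$ and uniform $r_1,r_2\in\{m+1,\ldots,2m\}$. Put $r_3=5m-r_1-r_2\in[m,3m]$. Let $I$ consist of the rows of the middle, the rows $0,\ldots,r_i$ of each arm $i$, and a fixed feasible set of size $k-p(6m+2)$ in a further part of $[n]$.

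Including gaps of length $\Delta$ between the parts, the rows need at most $(8m+4)(\Delta+1)\le k\Delta/(2p)$ positions, and the fixed set needs at most $\lceil k/p\rceil\Delta$. So the parts can be placed in advance within $[n]$. Then $I$ is feasible and has size $k$, and by~\eqref{eq:cover} it is produced at the output.

Let $X_i$ be row $r_i$ of arm $i$. For an addition $v$ and $h\in\{1,2\}$, call arm $i$ \emph{loose} if $i=h$ or $X_i$ is not mixed. We say that $(v,h)$ is \emph{good} for $I$ if
\begin{enumerate}[(G1)]
\item $I$ fits $v$;
\item in the union of the middle and arm $h$, no strand is monochromatic; and
\item the colour vectors of the rows $X_i$ of the loose arms are linearly independent.
\end{enumerate}

\begin{lemma}\label{lem:good}
For every outcome $I$, some pair $(v,h)$ is good.
\end{lemma}
\begin{proof}
Take a parse tree of $I$ and suppress its root, so that all inner nodes have degree~$3$. The set $I$ fits the label of each inner node, and the three branches at the node are the colour classes of $I$. A set of leaves is therefore not monochromatic at an inner node if the node lies in the subtree spanned by the set.

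For $\varphi\in\Phi$, consider the subtree spanned by strand $\varphi$ of the middle. Any two of these subtrees meet. Otherwise an edge would separate the two strands, and all blocks of the middle would be split in one of our $2$-colourings. By the Helly property of subtrees, all $p$ subtrees share a node $o$.

For $h=1,2$, let $T_h$ be the subtree spanned by $X_h$, and let $y_h$ be its node closest to $o$. A node on the path from $o$ to $y_h$ lies on the path from $o$ to each leaf in $X_h$. So for every $\varphi$ it lies in the subtree spanned by strand $\varphi$ of the middle and arm $h$. Since $p\ge2$, it is an inner node. Thus every node on this path satisfies (G1) and (G2) for $h$, and it remains to achieve (G3).

Suppose first that $T_1$ and $T_2$ have a common node. Both $y_1$ and $y_2$ lie on the path from $o$ to that node, and the later one, $y_h$, belongs to $T_1\cap T_2$. At $y_h$, both $X_1$ and $X_2$ are mixed. The loose arms are arm $h$, whose last row is mixed, and possibly arm $3$, whose last row is then monochromatic. So (G3) holds.

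Suppose now that $T_1$ and $T_2$ are disjoint, and let $P$ be the shortest path between them. Let $y$ be the node of $P$ closest to some fixed leaf in $X_3$. As $P$ is part of the path from $y_1$ to $y_2$, the node $y$ lies between $o$ and $y_h$ for some $h$. At $y$, the rows $X_1$ and $X_2$ have no colour in common. This gives (G3) if $X_3$ is mixed.

If $X_3$ is monochromatic, it lies in a branch at $y$ that contains no edge of $P$. If $y$ is an interior node of $P$, then $X_1,X_2,X_3$ are monochromatic in three different colours. If $y$ is an end of $P$, say in $T_1$, then $X_2$ has the colour of the branch along $P$, the row $X_1$ has both other colours, and $X_3$ has just one of those two. In either case the three colour vectors are independent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Fix $(v,h)$ and the three walks. We count the choices $(\Phi,r_1,r_2)$ for which $(v,h)$ is good.

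Apply Lemma~\ref{lem:rigid} to the middle followed by arm $h$. Go through the points of $K$ along this sequence, and round their offsets down to multiples of $3$. Before the sequence reaches $X_h$, all values obtained lie in $\Phi$, and by (G2) every element of $\Phi$ occurs. So $\Phi$ consists of the first $p$ distinct values. In particular, $\Phi$ is determined by the walk of arm $h$.

By Lemma~\ref{lem:rigid}, each $r_i$ is admissible. For each arm $i$, record whether it is loose. If it is, record the number of its marked steps $j<r_i$. If it is not, record $r_i$. This record determines $(r_1,r_2,r_3)$. Indeed, let $r$ and $r'$ have the same record. In a loose arm $i$ no step between rows $r_i$ and $r'_i$ is marked, so all these rows have the same colour vector $e_i$. Both sets have colour vector $a$, and hence $\sum_{i\text{ loose}}(r'_i-r_i)e_i=0$. By (G3), $r=r'$.

Let $H_i$ be the number of marked steps of arm $i$ before its first fatal step, and let $Y^i_\Phi$ be the variable $Y_\Phi$ for arm $i$. The number of records is at most
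\[
(H_h+1)\prod_{i\ne h}(H_i+1+Y^i_\Phi).
\]
Condition on the walk of arm $h$, which fixes $\Phi$. The other two factors are then independent, and each has expectation $O(p)$ by Lemmas~\ref{lem:marks} and~\ref{lem:mixed}. Since $\E H_h\le98$, the expected number of records is $O(p^2)$.

There are $\binom Dpm^2$ equally likely choices of $(\Phi,r_1,r_2)$, so $(v,h)$ is good with probability $O(p^2)/\bigl(\binom Dpm^2\bigr)$. By Lemma~\ref{lem:good}, these probabilities sum to at least $1$ over the at most $2s$ pairs. With $m\ge k/(50p)$ and $\binom Dp\ge(\Delta/5p)^p$ we obtain
\[
s=\Omega\left(\frac{k^2}{p^4}\Bigl(\frac{\Delta}{5p}\Bigr)^p\right),
\]
which is at least $k^2(c\Delta/p)^p$ for a suitable absolute constant $c>0$.
\end{proof}

\section{Future work}

When $\Delta$ grows, with $2k\Delta\le n=O(k\Delta)$ and $\epsilon\ge1/k$, our bounds for head approximation leave a gap between $\epsilon^{-1}n$ and $\epsilon^{-2}n$. Is there a circuit of size $O(\epsilon^{-1}n)$ for all $\Delta$? Tail approximation, whose natural model is a $(\min,+)$-circuit, is not covered by our arguments.

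Theorem~\ref{thm:many} needs $k$ to be large enough for the strands to drift past each other's positions many times. It would be interesting to know whether the $O(k\Delta n)$ recurrence for two spikes can be beaten throughout the range in which $k$ is much smaller than $\Delta$.

\end{document}
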